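# EXISTENCE AND NON-EXISTENCE OF EQUILIBRIA IN STOCHASTIC DIFFERENTIAL GAMES WITH FRACTIONAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear $N$-player games are studied in which the players control the drift of a state driven by additive, nondegenerate fractional Brownian motion with Hurst parameter $H$. The action sets are compact, the coefficients are bounded and uniformly continuous, and the drift is Lipschitz in the state. Each player observes the state but not the other players' actions, may randomize privately, and revises its control on a time grid of its own choosing. It is shown that all such games have $\varepsilon$-Nash equilibria for every $\varepsilon>0$ if and only if $H\le 1/2$. For every $H>1/2$ there is a one-dimensional zero-sum game that satisfies Isaacs' condition and has no value, even in mixed strategies. Isaacs' condition guarantees a value in pure strategies if and only if $H=1/2$. Finally, if $H>5/6$ and the controls are piecewise constant, the mixed value can fail to exist even when the drift is linear in the controls and the payoff contains no interaction between them.

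**1. Introduction.** We consider a game in which $N$ players control a state $X_t\in\mathbb R^d$ through

$$dX_t=b(t,X_t,a_t)\,dt+\sigma\,dB^H_t,\qquad X_0=x. \tag{1.1}$$

Here $a_t=(a^1_t,\dots,a^N_t)$ is the vector of actions, $\sigma$ is an invertible matrix, and the components of $B^H$ are independent fractional Brownian motions (fBm) with Hurst parameter $H\in(0,1)$. Player $i$ maximizes

$$J_i=E\{G_i\},\qquad G_i=\int_0^T f_i(t,X_t,a_t)\,dt+g_i(X_T). \tag{1.2}$$

Games driven by fBm were introduced by Bayraktar and Poor [1], with $H>1/2$, as a model of large investors trading among inert small ones. They treated a linear game with power utilities, controlled volatility, and controls adapted to the noise. An investor, however, sees the price. It sees neither the noise nor its rivals' trades. We therefore ask whether the nonlinear game (1.1)–(1.2) has equilibria when the players observe only $X$. Since the noise is additive, Wick and pathwise integration give the same equation.

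For Brownian noise there is an extensive theory. Zero-sum games have a value under Isaacs' condition [6], also when only the state is observed [9], [19], [20]. Randomization makes that condition unnecessary [2], [23]. Nonzero-sum games are treated by backward equations in [10]. For fractional noise there are results on linear-quadratic games [13], on maximum principles for discrete-time games [12], and on dynamic programming for a single controller [11]. We know of no general existence or non-existence theorem for games with state observation and $H\ne1/2$.

We show that there are three regimes.

| | $H<1/2$ | $H=1/2$ | $H>1/2$ |
|---|---|---|---|
| Every $N$-player game has mixed $\varepsilon$-equilibria | yes | yes | no |
| Isaacs' condition implies a mixed value | yes | yes | no |
| Isaacs' condition implies a pure value | no | yes | no |

Two effects are responsible. First, when $H\neq1/2$ the past of the noise helps to forecast its future. A player can spoil an opponent's forecast by adding a hidden drift, as in the signal-jamming models of economics [7]. This makes randomization necessary. Second, a control of frequency $\kappa$ is observed against noise of spectral density proportional to $\kappa^{1-2H}$. For $H<1/2$ high frequencies are useless, and the game is almost finite. For $H>1/2$ they are almost noiseless. The player with the finer grid can then probe its opponent, and the game can become a contest to be faster.

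If the controls enter the drift additively, a probe appears to reveal nothing. Nevertheless such a contest occurs for $H>5/6$. A faster player can use feedback to hide a control of nearly full amplitude, while a faster opponent can measure the energy of that control by adding a private random signal.

Several ideas are borrowed. The existence proof for $H<1/2$ is in the spirit of Milgrom and Weber's use of absolutely continuous information [15]. The case $H=1/2$, included to complete the picture, combines the method of [9], [10] with approximate selections [4] and chattering. The private signal is a form of dynamic watermarking [22], which we analyze by Stein's integration by parts [24]. The hidden control uses the reversibility argument behind Burke's theorem [17]; see [21] for the problem of hiding a drift in Brownian motion.

Section 2 states the results and Section 3 collects the fractional calculus that we need. Sections 4 and 5 contain the proofs. Section 6 treats other Gaussian noises.

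**2. Nash Equilibria in a Nonlinear Game of $N$ Players.** We assume throughout:

**(A)** The action sets $A_i$ are compact metric spaces. The functions $b,f_i,g_i$ are bounded and uniformly continuous, and $b$ is Lipschitz in $x$ uniformly in $(t,a)$.

Player $i$ has a private seed $\theta_i$, uniform on $[0,1]$. The seeds and the noise are independent.

DEFINITION 2.1. *An admissible strategy of player $i$ consists of a partition $0=t_0<\dots<t_m=T$ and a Borel map $(t,X,\theta_i)\mapsto a^i_t\in A_i$ which, for $t\in[t_k,t_{k+1})$, depends on the path $X$ only through $X|_{[0,t_k]}$. It is a step strategy if it is constant in $t$ on each $[t_k,t_{k+1})$. It is pure if it does not depend on $\theta_i$.*

Different players may use different partitions. Equation (1.1) then has a unique solution, built interval by interval. Every strategy that reacts to the state with a fixed positive delay (compare [3]) is admissible.

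A profile is an *$\varepsilon$-Nash equilibrium* in a class $\mathcal S$ of strategies if it belongs to $\mathcal S$ and no player gains more than $\varepsilon$ by deviating within $\mathcal S$. In a *zero-sum game* $N=2$, $f_2=-f_1$ and $g_2=-g_1$, and we put

$$V^-=\sup_{\alpha_1\in\mathcal S}\inf_{\alpha_2\in\mathcal S}J_1,\qquad V^+=\inf_{\alpha_2\in\mathcal S}\sup_{\alpha_1\in\mathcal S}J_1 .$$

The game has a *value* in $\mathcal S$ if $V^-=V^+$. Otherwise it has no $\varepsilon$-Nash equilibrium with $2\varepsilon<V^+-V^-$. *Isaacs' condition* is

$$\max_{a^1}\min_{a^2}\{p\cdot b+f_1\}=\min_{a^2}\max_{a^1}\{p\cdot b+f_1\}\quad\text{for all }(t,x,p). \tag{2.1}$$

THEOREM 2.2.

(i) *Let $H\le1/2$. For every game satisfying* (A) *and every $\varepsilon>0$, some profile of step strategies is an $\varepsilon$-Nash equilibrium in the class of all admissible strategies.*

(ii) *Let $H>1/2$. There is a zero-sum game with $d=1$, finite action sets and smooth coefficients, satisfying* (A) *and* (2.1)*, which has no value in any class of admissible strategies that contains all step strategies.*

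(iii) *All zero-sum games satisfying* (A) *and* (2.1) *have a value in pure strategies if and only if $H=1/2$. This holds both for pure step strategies and for pure admissible strategies.*

The drift in (ii) contains a product of the two controls. The next result needs no such interaction.

THEOREM 2.3. *Let $H>5/6$. There is a zero-sum game with $d=2$, $A_1=[-1,1]$, $A_2=[-1,1]^2$ and smooth coefficients satisfying* (A) *which has no value in the class of all (mixed) step strategies. Its drift is linear in the controls and independent of the state, and its running payoff does not depend on the action of player 1.*

**3. Fractional Calculus.** Put $s=H-\frac12$, and let $\|\cdot\|$ be the $L^2$ norm in time. The following facts are in [5], [16]. There is a Brownian motion $W$, generating the same filtration as $B^H$, such that

$$B^H_t=(KW)_t:=\int_0^tK(t,r)\,dW_r .$$

For $H\ne\frac12$ we have $\partial_tK(t,r)=c_H(t/r)^s(t-r)^{s-1}$ with $c_H\ne0$. The equation

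$$\int_0^t\beta_r\,dr=\int_0^tK(t,r)(\Lambda\beta)(r)\,dr \tag{3.1}$$

is solved by $\Lambda=I$ if $H=\frac12$, and otherwise by

$$\Lambda\beta(t)=c'_H\int_0^t\frac{(t/r)^s\beta_r}{(t-r)^{1+s}}\,dr\qquad(H<\tfrac12), \tag{3.2}$$

$$\Lambda\beta(t)=c'_H\Big(\frac{\beta_t}{t^{s}}+s\int_0^t\frac{\beta_t-(t/r)^s\beta_r}{(t-r)^{1+s}}\,dr\Big)\qquad(H>\tfrac12). \tag{3.3}$$

Here $c'_H\ne0$. We use (3.3) only for step functions and for Hölder functions of order greater than $s$. The kernel in (3.2) is weakly singular, so $\Lambda$ is compact on $L^2[0,T]$ when $H<\frac12$.

LEMMA 3.1. (Girsanov; [5], [16]) *Let $W$ be an $(\mathcal F_t)$-Brownian motion, and let $\beta$ be progressively measurable with $\|\Lambda\beta\|\le C$ a.s. Put*

$$L=\exp\Big(\int_0^T\Lambda\beta\,dW-\tfrac12\|\Lambda\beta\|^2\Big).$$

*Then $E\{L^2\}\le e^{C^2}$. Under $L\cdot P$, the process $KW-\int_0^\cdot\beta\,dt$ is an fBm independent of $\mathcal F_0$.*

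LEMMA 3.2. *Let $H>\frac12$ and $s<\gamma\le\frac12$. Then $\Lambda$ maps step functions and $\gamma$-Hölder functions into $L^2$. Suppose $\beta$ is $\gamma$-Hölder and $\beta^\delta$ are step functions on uniform grids of mesh $\delta$ with $\|\beta^\delta-\beta\|_\infty=O(\delta^\gamma)$. Then $\|\Lambda(\beta^\delta-\beta)\|\to0$ as $\delta\to0$.*

*Proof:* We have $\int_0^t((t/r)^s-1)(t-r)^{-1-s}dr=Ct^{-s}$, which is square integrable. Hence (3.3) gives

$$\|\Lambda\varphi\|\le C\|\varphi\|_\infty+C\int_0^T\|\varphi-\varphi(\cdot-r)\|_{L^2[r,T]}\,r^{-1-s}dr .$$

This proves the first assertion. For $\varphi=\beta^\delta-\beta$ the norm in the integrand is $O(\min(r,\delta)^\gamma)$, so the right side is $O(\delta^{\gamma-s})$. $\square$

For $H>\frac12$ define $\Phi\varphi(t)=H(2H-1)\int_0^1|t-r|^{2H-2}\varphi(r)\,dr$ on $[0,1]$. If $\varphi$ is bounded, then $\Phi\varphi$ is $2s$-Hölder and

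$$\int_0^1\varphi\,dB^H=\int_0^1\Lambda\Phi\varphi\,dW,\qquad \|\Lambda\Phi\varphi\|^2=\langle\varphi,\Phi\varphi\rangle\le C\|\varphi\|_{L^{1/H}}^2 . \tag{3.4}$$

The identities follow from (3.1) by comparing covariances with $B^H_t$. The inequality is from [14].

**4. Proof of Theorem 2.2.** For the existence assertions, a linear change of variables lets us take $\sigma=I$. We work on a reference space on which $X=x+KW$, with $W$ independent of the seeds. Given a profile, compute the actions from this $X$ and put $\beta_t=b(t,X_t,a_t)$. For $H\le\frac12$, Lemma 3.1 and uniqueness for (1.1) give

$$J_i=E\{LG_i\},\qquad E\{L^2\}\le C, \tag{4.1}$$

where $C$ does not depend on the profile.

Let $\delta=T/n$, $t_k=k\delta$ and $I_k=[t_k,t_{k+1})$. Let $\bar P_n\varphi$ equal $0$ on $I_0$ and, on $I_k$, the average of $\varphi$ over $I_{k-1}$. These operators are contractions on $L^2$ and converge strongly to the identity.

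*4.1. Existence for $H<\frac12$.* Choose a finite Borel partition of $\mathbb R^d$ such that, if $q_k$ is the cell containing $\Delta_kW=W_{t_{k+1}}-W_{t_k}$, then

$$E|\Delta_kW-E\{\Delta_kW\mid q_k\}|^2\le\delta/n .$$

The signal $q_k$ is a.s. a Borel function of $X|_{[0,t_{k+1}]}$. In the *restricted game*, a pure strategy chooses a constant action on $I_k$ as a function of $q_0,\dots,q_{k-1}$. The pure strategy spaces are compact metric, and the payoffs (4.1) are continuous. By Glicksberg's theorem [8] there is a mixed equilibrium $\alpha^n$. It consists of step strategies.

Fix $i$ and any sequence of admissible deviations $\tilde\alpha^n_i$. It suffices to find mixed strategies of the restricted game whose payoffs against $\alpha^n_{-i}$ differ from those of $\tilde\alpha^n_i$ by $o(1)$.

Player $i$ runs a simulation. After seeing $q_k$, it draws the increments of a process $\tilde W$ on $I_k$ from Wiener measure conditioned on that signal. Then $\tilde W$ is a Brownian motion with the same signals as $W$, and the increments of $(W,\tilde W)$ on different intervals $I_k$ are independent. Put $\tilde X=x+K\tilde W$ and $\tilde a^i_t=\tilde\alpha^n_i(t,\tilde X,\theta)$, where $\theta$ is a separate part of its seed.

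On $I_k$ the player uses a constant action $a^i_k$, drawn afresh from the conditional law of $\tilde a^i_\tau$ given $(\tilde W|_{[0,t_k]},\theta)$. Here $\tau$ is an independent uniform point of $I_k$. This is a mixed strategy of the restricted game.

The other players' actions depend only on their seeds and the signals, so they are the same along $X$ and $\tilde X$. Write $a=(a^i,a^{-i})$ and $\tilde a=(\tilde a^i,a^{-i})$. Define $\beta,L,G_i$ from $(W,a)$ and $\tilde\beta,\tilde L,\tilde G_i$ from $(\tilde W,\tilde a)$. By (4.1), the payoffs to be compared are $E\{LG_i\}$ and $E\{\tilde L\tilde G_i\}$.

Let $\mathcal G_k$ be generated by $\theta$, the other players' seeds, $(W,\tilde W)|_{[0,t_k]}$ and $a^i_0,\dots,a^i_{k-1}$. If $\varphi$ is a step process whose value on $I_k$ is $\mathcal G_k$-measurable, orthogonality gives

$$E\Big|\int\varphi\,d(W-\tilde W)\Big|^2\le\frac4n E\|\varphi\|^2 . \tag{4.2}$$

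Approximating $K(t,\cdot)$ by $\bar P_nK(t,\cdot)$, we see that $E|X_t-\tilde X_t|^2\to0$ for each $t$.

Let $\phi$ be $b$ or $f_i$. By the choice of $a^i_k$, the variables

$$\int_{I_k}\big[\phi(t_k,\tilde X_{t_k},\tilde a_t)-\phi(t_k,\tilde X_{t_k},a_t)\big]dt$$

are $(\mathcal G_k)$-martingale differences bounded by $C\delta$. Doob's inequality and uniform continuity now give

$$G_i-\tilde G_i\to0,\qquad \sup_t\Big|\int_0^t(\beta-\tilde\beta)\,dr\Big|\to0\quad\text{in probability}.$$

A bounded sequence whose primitives tend to zero is weakly null in $L^2$. Since $\Lambda$ is compact, it follows that $E\|\Lambda(\beta-\tilde\beta)\|^2\to0$. Compactness also gives $(I-\bar P_n)\Lambda\to0$ in operator norm. Therefore each term on the right of

$$\begin{aligned}\int\Lambda\beta\,dW-\int\Lambda\tilde\beta\,d\tilde W={}&\int(I-\bar P_n)\Lambda\beta\,dW+\int\bar P_n\Lambda(\beta-\tilde\beta)\,dW\\&+\int\bar P_n\Lambda\tilde\beta\,d(W-\tilde W)-\int(I-\bar P_n)\Lambda\tilde\beta\,d\tilde W\end{aligned}$$

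tends to zero in $L^2$, by Itô's isometry or (4.2). Thus $L/\tilde L\to1$ in probability. Both densities are bounded in $L^2$, so $E|LG_i-\tilde L\tilde G_i|\to0$, as required.

*4.2. Existence for $H=\frac12$.* For $z=(z_1,\dots,z_N)$ put $\mathcal H_i(t,x,z,a)=z_i\cdot b+f_i$, extended multilinearly to mixed actions. By (A), the one-shot games

$$\Pi(t,x,z)=\mathcal H(t,x,z,\cdot)/(1+|z|)$$

form a totally bounded set in the uniform norm. Choose members $\Pi_1,\dots,\Pi_m$ of this set and a Lipschitz partition of unity $(\lambda_j)$ on it, with $\lambda_j$ supported within $\varepsilon$ of $\Pi_j$. Let $\mu_j$ be a mixed equilibrium of $\Pi_j$, and put

$$h(t,x,z)=\sum_j\lambda_j(\Pi(t,x,z))\,\mathcal H(t,x,z,\mu_j).$$

Since $\|\Pi(t,x,z)-\Pi(t,x,z')\|_\infty\le C|z-z'|/(1+|z|)$, the function $h$ is Lipschitz in $z$. By [18], the equation

$$Y_t=g(X_T)+\int_t^Th(r,X_r,Z_r)\,dr-\int_t^TZ_r\,dW_r \tag{4.3}$$

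has a square integrable adapted solution. The bound $|h|\le C(1+|z|)$ and Itô's formula for $|Y|^2$ give $E\|Z\|^2\le C$, uniformly in $\varepsilon$. By (4.1), every profile satisfies

$$J_i-Y^i_0=E\Big\{L\int_0^T\big[\mathcal H_i(t,X_t,Z_t,a_t)-h_i(t,X_t,Z_t)\big]dt\Big\}. \tag{4.4}$$

Let $p_j(t)=\lambda_j(\Pi(t,X_t,Z_t))$. Cut each $I_k$ into $n$ equal pieces. For $k\geq1$, give the label $j$ to a number of pieces within $1$ of $n\bar P_np_j(t_k)$; label $I_0$ arbitrarily. The resulting label process $j_n(t)$ is known at the beginning of each piece. Moreover $1_{\{j_n=j\}}\to p_j$ weakly in $L^2[0,T]$, a.s. On a piece with label $j$, let each player draw an action from its component of $\mu_j$, independently of all other draws.

Suppose player $i$ deviates. On the reference space, given $(W,\theta_i)$, the others' draws on different pieces are independent. Replacing them by $\mu^{-i}_{j_n(t)}$ therefore changes the time integral in (4.4) by $O(1/n)$ in $L^2$, uniformly in the deviation. After this replacement, $\mathcal H_i$ is at most $m_{j_n(t)}(t)$, where

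$$m_j(t)=\max_{a^i}\mathcal H_i(t,X_t,Z_t,a^i,\mu_j^{-i}).$$

By dominated convergence, $\int m_{j_n(t)}(t)\,dt\to\int\sum_jp_jm_j\,dt$ in $L^2$. Also $\sum_jp_jm_j\le h_i+2\varepsilon(1+|Z|)$. Hence every deviation earns at most $Y^i_0+C\varepsilon+o(1)$. The same averaging shows that $J_i\to Y^i_0$ when nobody deviates. This completes the proof of (i).

In a zero-sum game satisfying (2.1), run this argument with $z_2=-z_1$, so that (4.3) is scalar, and take each $\mu_j$ to be a pure saddle point. The strategies are then pure. This proves the "if" part of (iii).

*4.3. A forecasting game.* Let $H\ne\frac12$, $T=3$, and let $B=KW$ be a scalar fBm. Fix a smooth function $\chi$ that is positive on $(0,1)$, vanishes elsewhere, and has integral one. Put

$$F(t)=\int_0^t\chi\,dr,\qquad \xi=\int\chi(t-2)\,dB_t=-\int\chi'(t-2)B_t\,dt .$$

Let $c$ be a fair random sign independent of $B$. For a filtration $(\mathcal G_t)$ consider

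$$\int_1^2\chi(t-1)\,E\big|E\{\xi\mid\mathcal G_t\}\big|\,dt .$$

Call this number $R^*$ for the filtration of $B$, and $R_*$ for the filtration of $B+cF$.

LEMMA 4.1. $R_*<R^*$.

*Proof:* For $t<2$ we have $m_t:=E\{\xi\mid\mathcal F^B_t\}=\int_0^te\,dW$, where

$$e(r)=\int_2^3\chi(y-2)\,\partial_yK(y,r)\,dy$$

has a constant nonzero sign. Replacing $B$ by $B+2F$ gives an equivalent law and adds $2k_t$ to $m_t$, where $k_t=\int_0^te\,\Lambda\chi\,dr$. By (3.2) and (3.3), $\Lambda\chi$ has a constant nonzero sign on $(1,2)$. Thus $k_t$ vanishes for at most one $t\in(1,2)$.

Let $(\mathcal G_t)$ be the filtration of $B+cF$. Then $E|E\{\xi\mid\mathcal G_t\}|=E|E\{m_t\mid\mathcal G_t\}|\le E|m_t|$. If equality holds, there is a Borel function $S$ with

$$\operatorname{sign}m_t=S(B+F)=S(B-F)\quad\text{a.s.}$$

Substituting $B+2F$ for $B$ gives $\operatorname{sign}(m_t+2k_t)=\operatorname{sign}m_t$ a.s. Since $m_t$ is a nondegenerate Gaussian variable, this forces $k_t=0$. $\square$

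Each of our examples contains a state coordinate of the form

$$X_t=B_t+D_t+\Gamma\int_0^t\chi(r-1)u_r\,dr . \tag{4.5}$$

Here $u\in[-1,1]$ is the action of player 1 and $\Gamma>0$ is a constant. The accumulated drift $D$ satisfies $|D|\le7$ and is constant after time $1$. Define the expected *bet* of player 1 by

$$\mathcal B=E\Big\{\xi\int_1^2\chi(t-1)u_t\,dt\Big\}.$$

LEMMA 4.2. (a) *Suppose $u$ is adapted to the filtration of $B+cF$, enlarged by a $\sigma$-field independent of $(B,c)$. Then $\mathcal B\le R_*$.*

(b) *There are constants $R>R_*$ and $M>0$ and a finite set $\mathcal T\subset[0,1]$, all independent of $\Gamma$ and $D$, with the following property. If at time $1$ player 1 holds estimates $\hat D_t$, $t\in\mathcal T$, it can continue with a step strategy for which*

$$\mathcal B\ge R-M\,E\max_{t\in\mathcal T}|\hat D_t-D_t| . \tag{4.6}$$

*The continuation can be pure with values in $[-1,1]$, or random with values $\pm1$.*

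*Proof:* Part (a) follows by conditioning.

For (b), the control $\operatorname{sign}m_t$ earns $R^*$. Approximate it on $[1,2]$ by an adapted step process whose values are $[-1,1]$-valued Lipschitz functions of finitely many values of $B$. We may arrange that this process earns some $R'>R_*$. Let $\mathcal T$ consist of $1$ and the times in $[0,1]$ that it uses. Player 1 applies this rule with $B_t$ replaced by

$$X_t-\hat D_{t\wedge1}-\Gamma\int_0^t\chi(r-1)u_r\,dr .$$

With $\Delta=\max_{\mathcal T}|\hat D-D|$, the loss is at most

$$E\{|\xi|\min(2,C\Delta)\}\le2E\{|\xi|1_{\{|\xi|>l\}}\}+Cl\,E\Delta .$$

Choose $l$ so that the first term is less than $R'-R_*$. To use only the values $\pm1$, draw a fresh sign with the prescribed mean on each interval. $\square$

The bet can be produced by an ordinary running payoff. On $[2,3]$ the process $X-B$ is constant, and $\int\chi'=0$. Hence

$$E\int_0^3\frac{-\chi'(t-2)}{2\Gamma}X_t^2\,dt=\mathcal B+O(1/\Gamma),$$

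uniformly over all strategies. Take $\Gamma$ large, and then cut off $x^2$ smoothly outside a large interval. Since $|X_t|\le|B_t|+7+\Gamma$, we obtain a smooth compactly supported $f_0(t,x)$ such that

$$\Big|E\int_0^3f_0(t,X_t)\,dt-\mathcal B\Big|\le\frac{R-R_*}8\quad\text{for all strategies}. \tag{4.7}$$

In each example $g_1=0$, and $f_1$ is $f_0$ plus possibly an extra term. We compute with $\mathcal B$ in place of $E\int f_0\,dt$. By (4.7), it suffices to obtain a gap of at least $(R-R_*)/2$ between the upper and lower values so computed.

*4.4. Proof of the "only if" part of (iii).* Let $A_1=A_2=[-1,1]$, $D_t=\int_0^t\chi v\,dr$ and $f_1=f_0$, where $v$ is the action of player 2. If player 2 uses a pure strategy, player 1 can compute $D$ from the state and earn at least $R$ by (4.6).

If player 1 uses a pure strategy, consider the replies $v\equiv1$ and $v\equiv-1$. By Lemma 4.2(a), the average of the two bets is at most $R_*$. So one of these pure replies holds player 1 to $R_*$.

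*4.5. Proof of (ii).* We first show that the faster player can read its opponent's action.

LEMMA 4.3. *Let $H>\frac12$, and suppose that on $[0,1]$*

$$dX_t=\chi(t)(y_tz_t+c_t)\,dt+dB_t .$$

*Assume that $(z,c)$ is generated by a given admissible strategy, $z$ takes values in a finite set $\mathcal Z\subset\mathbb R$, and $c$ is bounded. Let $\pi:\mathcal Z\to\{\pm1\}$ and $\eta>0$. Then there are a pure step strategy $y$ with values $\pm1$ and a $\mathcal Z$-valued estimate $\hat z$, a function of $X|_{[0,1]}$, such that*

$$E\int_0^1\chi(t)\,1_{\{\hat z_t\ne z_t\text{ or }y_t\ne\pi(z_t)\}}\,dt<\eta .$$

*Proof:* Treat the intervals $I$ of the given strategy's partition in order, intersected with $[0,1]$. Once $y$ is defined before $I$, the random function $(z,c)|_I$ is determined. It does not depend on how $y$ is chosen on $I$.

Cut $I$ into $n$ equal cells, and let $J$ be the first fraction $p$ of a cell. On $J$ let $y$ alternate between $1$ and $-1$ on $2q$ equal pieces. Then

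$$\int_Jy\,dX=\int_J\chi z\,dt+\int_J\chi cy\,dt+\int_Jy\,dB .$$

As $q\to\infty$, the functions $y1_J$ tend weakly to zero, so the second term tends to zero. The third term has variance

$$C\int|\widehat{y1_J}(\lambda)|^2|\lambda|^{1-2H}d\lambda .$$

This also tends to zero. Indeed, the Fourier transforms are bounded in $L^2$ and tend to zero locally uniformly, while the weight is locally integrable and vanishes at infinity.

On the cell, let $\hat z$ be a point of $\mathcal Z$ nearest to $\int_Jy\,dX/\int_J\chi\,dt$, and play $y=\pi(\hat z)$ after $J$. For fixed $p$, Lebesgue's differentiation theorem shows that $\int_J\chi z/\int_J\chi\to z_t$ for a.e. $t$ as $n\to\infty$, where $J$ belongs to the cell of $t$. Choosing first $p$, then $n$, then $q$, we make the expected error on $I$ as small as we like. $\square$

Now let player 1 choose $u\in\{\pm1\}$, and let player 2 choose

$$(w,c)\in\{\pm1\}^2\cup\{(2,5),(-2,-5)\}.$$

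The state is (4.5), with

$$D_t=\int_0^t\chi\,(uw+c)\,dr,\qquad f_1=f_0+M\chi(t)1_{\{w=u\}} .$$

For $t\le1$, the action $(-2,-5)$ minimizes $pb+f_1$ for both values of $u$ when $p\ge0$. The action $(2,5)$ does so when $p\le0$. For $t\ge1$, player 2 has no effect. Hence (2.1) holds.

Fix an admissible strategy of player 2. Player 1 applies Lemma 4.3 with $y=u$, $z=w$ and $\pi=\operatorname{sign}$. Put $\tau=E\int\chi1_{\{|w|=1\}}dt$. The extra term in $f_1$ pays at least $M(\tau-\eta)$. Let $\hat c=5\hat z/2$ when $|\hat z|=2$ and $\hat c=0$ otherwise, and put $\hat D_t=\int_0^t\chi\,(u\hat z+\hat c)\,dr$. Then $E\sup|\hat D-D|\le\tau+14\eta$. By (4.6), player 1 earns at least $R-15M\eta$ in total.

Conversely, fix an admissible strategy of player 1. Player 2 draws a fair sign $c$ and holds it fixed. It chooses $w$ by Lemma 4.3 with $y=w$, $z=u$ and $\pi(u)=-u$, regarding $(u,c)$ as one strategy with seed $(\theta_1,c)$. The extra term then pays at most $M\eta$.

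The rule for $w$ depends on $X$ alone and not on $c$. Hence $X$ and $u$ are nonanticipating functions of $(B+cF,\theta_1)$, and Lemma 4.2(a) gives $\mathcal B\le R_*$.

Both replies are step strategies and $\eta$ is arbitrary. The gap is therefore at least $R-R_*$, and Theorem 2.2 is proved. $\square$

**5. Proof of Theorem 2.3.** Player 1 chooses $u\in[-1,1]$ and player 2 chooses $(v,c)\in[-1,1]^2$. The state is $(X,Y)$, where $X$ is (4.5) with $D_t=\int_0^t\chi c\,dr$, and

$$dY_t=(u_t+v_t)\,dt+\nu\,dB^0_t,\qquad Y_0=0 . \tag{5.1}$$

Here $\nu\in(0,1]$ and $B^0$ is an fBm independent of $B$. In this section $W$ denotes the Brownian motion with $B^0=KW$. Put $\varrho=(R-R_*)/4$, choose $M'$ such that $M|x|\le\varrho+M'x^2$ for all $x$, and let

$$f_1=f_0(t,X_t)+M'\chi(t)(c+1-2v^2)^2 . \tag{5.2}$$

The penalty ties the hidden drift $c$ to the energy of $v$. The next two lemmas show that player 1 can measure this energy if it is faster, and that player 2 can conceal it if it is faster.

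LEMMA 5.1. *Let $H>\frac56$. There is a constant $C$, independent of $\nu$, with the following property. Against every step strategy of player 2, player 1 has a step strategy on $[0,1]$ and estimates $\hat q_t$, available at time $1$, such that*

$$E\Big|\hat q_t-\int_0^t\chi v^2\,dr\Big|\le C\nu,\qquad t\in\mathcal T .$$

*Proof:* We work in $L^2[0,1]$. Let $\mathcal E$ be the space of step functions for the partition of player 2, and let $P$ be the orthogonal projection onto it. Fix $t\in\mathcal T$ and put $m=P(\chi1_{[0,t]})$. Then $\|m\|_\infty\le\|\chi\|_\infty$, and the quantity to be estimated is $\langle v,mv\rangle$. Define $\zeta\in\mathcal E$ by $\langle\zeta,\varphi\rangle=\nu\int\varphi\,dB^0$ for $\varphi\in\mathcal E$. Player 1 observes $o=v+\zeta$.

Let $(e_\lambda)$ be the orthonormal Haar basis. Write $j=j(\lambda)\geq0$ for the level, with the constant at level $0$, and let $P_n$ be the projection onto the levels $j\le n$. The convolution of $|t|^{2H-2}$ with the mother Haar function is bounded and is $O(|t|^{2H-3})$ at infinity. By scaling,

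$$\|\Phi e_\lambda\|_{L^p}\le C\,2^{j(3/2-2H-1/p)},\qquad1\le p\le2 . \tag{5.3}$$

Choose $0<\gamma_0<3H-\frac52$ and put $a_\lambda=a2^{-j(1/2+\gamma_0)}$, with $a>0$ so small that $\sum a_\lambda|e_\lambda|\le1$. Let the $\omega_\lambda$ be independent, with density $p(x)$ proportional to $(1-x^2)_+^3$. Put $\psi=-p'/p$. Then $\psi(\omega_\lambda)$ is centered and square integrable, and $\psi'(\omega_\lambda)$ is integrable. Player 1 plays $u$ and computes $S$ and $\hat q_t$, where

$$u=\sum_{j\le n}a_\lambda\omega_\lambda e_\lambda,\qquad S=\sum_{j\le n}a_\lambda^{-1}\psi(\omega_\lambda)e_\lambda,$$

$$\hat q_t=\langle o,mo\rangle-E\langle\zeta,m\zeta\rangle-2\nu^2\langle S,\Phi(mo)\rangle .$$

The error $\hat q_t-\langle v,mv\rangle$ equals $T_1-2T_2-2T_3$, with

$$T_1=\langle\zeta,m\zeta\rangle-E\langle\zeta,m\zeta\rangle,\quad T_2=\nu^2\langle S,\Phi(m\zeta)\rangle,\quad T_3=\nu^2\langle S,\Phi(mv)\rangle-\langle\zeta,mv\rangle .$$

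The Gaussian vector $\zeta$ has covariance $\nu^2P\Phi P$, and $\Phi$ is Hilbert–Schmidt because $H>\frac34$. Hence $ET_1^2\le C\nu^4$.

Next, $S$ and $\zeta$ are independent, and $P$ is a contraction on $L^{1/H}$. By (3.4) and (5.3),

$$ET_2^2\le C\nu^6\sum_\lambda a_\lambda^{-2}\|mP\Phi e_\lambda\|^2_{L^{1/H}}\le C\nu^6\sum_j2^{j(5+2\gamma_0-6H)}\le C\nu^6 . \tag{5.4}$$

It remains to bound $T_3$. On $[0,1]$ the control $v$ is measurable with respect to the $\sigma$-field $\mathcal O$ generated by $B$, $\theta_2$ and $(\nu B^0+\int_0^\cdot u\,dr)|_{[0,1]}$. The last process determines $W^o=W+\nu^{-1}\int_0^\cdot\Lambda u\,dr$. By the Cameron–Martin and Bayes formulas, the conditional density of $u$ on the range of $P_n$ is proportional to $e^{-\Psi}$, where

$$\Psi(u)=-\sum_{j\le n}\log p\big(\langle u,e_\lambda\rangle/a_\lambda\big)-\frac1\nu\int_0^1\Lambda u\,dW^o+\frac{\|\Lambda u\|^2}{2\nu^2}.$$

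At the true $u$, and in a direction $w$ in the range of $P_n$,

$$\partial_w\Psi=\langle S,w\rangle-\frac1\nu\int_0^1\Lambda w\,dW,\qquad \partial_w^2\Psi=\sum_{j\le n}a_\lambda^{-2}\psi'(\omega_\lambda)\langle w,e_\lambda\rangle^2+\frac{\|\Lambda w\|^2}{\nu^2}.$$

For random $w$, the Wiener integral is understood as a linear function of the finitely many coordinates of $w$. The density $e^{-\Psi}$ is $C^2$ with compact support, so $\partial_w^2e^{-\Psi}$ has integral zero. Therefore

$$E(\partial_w\Psi)^2=E\,\partial_w^2\Psi\quad\text{for every bounded }\mathcal O\text{-measurable }w. \tag{5.5}$$

Take $w=\nu^2P_n\Phi(mv)$. By Lemma 3.2, $\Lambda P_n\Phi\varphi\to\Lambda\Phi\varphi$ in $L^2$ for each $\varphi\in\mathcal E$. The space $\mathcal E$ is finite-dimensional and $mv$ stays in a bounded subset of it. So (3.4) shows that, as $n\to\infty$,

$$E|\partial_w\Psi-T_3|^2\to0,\qquad \nu^{-2}E\|\Lambda w\|^2\le C\nu^2+o(1).$$

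Moreover $|\langle w,e_\lambda\rangle|\le C\nu^2\|\Phi e_\lambda\|_{L^1}$. By (5.3), the sum in $\partial^2_w\Psi$ has expectation at most

$$C\nu^4\sum_j2^{j(3+2\gamma_0-4H)}\le C\nu^4,$$

because $2\gamma_0<6H-5<4H-3$. Thus $ET_3^2\le C\nu^2$ for large $n$, simultaneously for all $t\in\mathcal T$. Only $n$, and not $C$, depends on the strategy of player 2. $\square$

LEMMA 5.2. *Let $H>\frac12$ and $\eta>0$. Against every step strategy of player 1, player 2 has a step strategy with $c\equiv1$ such that*

(a) $E\int\chi\,(1-v^2)\,dt<\eta$;

(b) *the law of $(Y-\int_0^\cdot u\,dr,\,B,\,\theta_1)$ is within $\eta$, in total variation, of the law of $(\nu B^0,B,\theta_1)$.*

*Proof:* Fix a small $\epsilon>0$. Choose a real trigonometric polynomial $w$ without constant term such that $|w|\le1-\epsilon$ and the mean of $w^2$ is at least $1-3\epsilon$. Let $\tilde w$ be the trigonometric polynomial without constant term for which

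$$c_H\int_0^\infty r^{s-1}\tilde w(t-r)\,dr=w(t).$$

The integral is improper, and $\tilde w$ exists because $\int_0^\infty r^{s-1}e^{-ikr}dr\ne0$ for $k\ne0$. Choose a smooth function $0\le\vartheta\le1$ that vanishes near $0$ and satisfies $\int\chi\vartheta^2\ge1-\epsilon$. For a large frequency $\kappa$ put

$$\mu=C_0\kappa^s,\qquad\rho(t)=-\frac{\tilde w(\kappa t)\vartheta(t)}{\nu\epsilon C_0},$$

where the constant $C_0$ is chosen so that $|\rho|\le\frac12$. Note that $\mu^2/\kappa\to0$.

*Step 1: an exactly invisible control.* Suppose for the moment that player 2 observes $W$. From its seed it generates a Brownian motion $W^1$ and an independent variable $S_0$ with density proportional to $(\cosh x)^{-\epsilon}$. Consider the system

$$\begin{aligned}dS&=\mu\big(\rho\,dW+\sqrt{1-\rho^2}\,dW^1\big)-\tfrac\epsilon2\mu^2\tanh S\,dt,\\ d\hat W&=dW+h\,dt,\qquad h=-\epsilon\mu\rho\tanh S,\end{aligned} \tag{5.6}$$

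and the control

$$v^*_t=\nu\int_0^t\partial_tK(t,r)h_r\,dr .$$

Then $\nu B^0+\int_0^\cdot v^*dr=\nu K\hat W$. We claim that $\hat W$ has the law of a Brownian motion.

Define independent Brownian motions by

$$dZ=\rho\,dW+\sqrt{1-\rho^2}\,dW^1,\qquad dZ^\perp=\sqrt{1-\rho^2}\,dW-\rho\,dW^1,$$

and put $\hat Z=Z-\epsilon\mu\int_0^\cdot\tanh S\,dr$. Then

$$\mu Z_t=S_t-S_0+\tfrac\epsilon2\mu^2\!\int_0^t\tanh S\,dr,\qquad \mu\hat Z_t=S_t-S_0-\tfrac\epsilon2\mu^2\!\int_0^t\tanh S\,dr .$$

The stationary diffusion $S$ is reversible. Applying the first formula to $S_{T-\cdot}$ shows that $\hat Z_{T-\cdot}-\hat Z_T$ is a Brownian motion, and hence so is $\hat Z$. It is a function of $S$ and is therefore independent of $Z^\perp$. The claim follows, since $d\hat W=\rho\,d\hat Z+\sqrt{1-\rho^2}\,dZ^\perp$ and $\rho$ is deterministic.

Lemma 8.1 in the Appendix shows that

$$\sup_t|v^*_t-w(\kappa t)\vartheta(t)\tanh S_t|\to0\quad\text{in probability as }\kappa\to\infty . \tag{5.7}$$

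Integration by parts gives $E\tanh^2S_t=1/(1+\epsilon)$. Let $\bar v$ be $v^*$ clipped to $[-1,1]$. It follows that

$$P(\sup|v^*|>1)\to0,\qquad\limsup_{\kappa\to\infty}E\int\chi\,(1-\bar v^2)\,dt\le5\epsilon . \tag{5.8}$$

*Step 2: the effect of player 1.* In fact player 2 observes $W+\int_0^\cdot\ell\,dr$, where $\ell=\nu^{-1}\Lambda u$. It uses this process in place of $W$ in the equation for $S$.

We define the resulting play by Lemma 3.1. On a reference space let $Y=\nu KW^Y$, with $W^Y$ a Brownian motion independent of $B$ and the seeds. Solve the Lipschitz equation for $S$ obtained from (5.6) by writing $dW^Y-h\,dt$ for $dW$. Compute $u$ and $X$ from the strategy of player 1. Let $Q^*$ be the measure under which

$$W=W^Y-\int_0^\cdot(\ell+h)\,dr$$

is a Brownian motion. Then $Y-\int_0^\cdot u\,dr=\nu K\hat W$, where again $\hat W=W+\int_0^\cdot h\,dr$.

Since player 1 uses a step strategy, $\ell=\sum_ku_k\ell_k$. Here $u_k$ is chosen at time $t_k$, and $\ell_k\in L^2$ is deterministic and vanishes before $t_k$. Choose smooth $\ell_k^\circ$, vanishing before $t_k$, with $\sum\|\ell_k-\ell^\circ_k\|\le\epsilon$. Put

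$$\ell^\circ=\sum_ku_k\ell_k^\circ,\qquad S^\circ_t=S_t-\mu\int_0^t\rho\,\ell^\circ dr .$$

Because $\tilde w$ has mean zero, integration by parts gives $|S-S^\circ|\le C\mu/\kappa$. Let $\Delta=\tanh S-\tanh S^\circ$. Then $(S^\circ,\hat W)$ solves (5.6) with $(dW,dW^1)$ replaced by $(dW+d_1dt,\ dW^1+d_2dt)$, where

$$d_1=-\epsilon\mu\rho\Delta,\qquad \rho\,d_1+\sqrt{1-\rho^2}\,d_2=\rho(\ell-\ell^\circ)-\tfrac\epsilon2\mu\Delta .$$

These processes are adapted, with $|d_1|\le C\mu^2/\kappa$ and $|d_2|\le|\ell-\ell^\circ|+C\mu^2/\kappa$. Hence $\|(d_1,d_2)\|\le2\epsilon$ for large $\kappa$.

By Girsanov's theorem and Pinsker's inequality, there is a measure within $\epsilon$ of $Q^*$ under which $(S^\circ,\hat W)$ has the law of Step 1 and is independent of $(B,\theta_1)$. The controls $v^*$ computed from $S$ and from $S^\circ$ differ uniformly by at most $C\|d_1\|_\infty$, which tends to zero. By (5.8), we can fix $\kappa$ so large that under $Q^*$:

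- the distance in (b) is at most $\epsilon$;
- $Q^*(\sup|v^*|>1)\le2\epsilon$;
- $E\int\chi(1-\bar v^2)\,dt\le7\epsilon$.

*Step 3: discretization.* Let $v^n$ be $\bar v$ frozen at the left endpoints of a uniform grid with $n$ intervals. This is a step strategy. Its play has a law $Q^n$ on the reference space, whose Girsanov integrand is $\ell+\nu^{-1}\Lambda v^n$.

For $s<\gamma<\frac12$, the process $h$ is $\gamma$-Hölder and vanishes near $0$. Hence $v^*$ is $\gamma$-Hölder too. On the event $\{\sup|v^*|\le1\}$, Lemma 3.2 gives $\nu^{-1}\Lambda v^n\to h$ in $L^2[0,T]$. On that event the density of $Q^n$ therefore converges in probability to that of $Q^*$. Consequently

$$\limsup_n d_{TV}(Q^n,Q^*)\le2\epsilon .$$

The triple in (b) is the same function on the reference space under both measures, and $v^n\to\bar v$ uniformly. Taking $10\epsilon<\eta$ and $n$ large proves the lemma. $\square$

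We can now finish the proof of Theorem 2.3. Against a step strategy of player 2, player 1 uses Lemma 5.1 and puts $\hat D_t=2\hat q_t-F(t)$. Then

$$E\max_{\mathcal T}|\hat D-D|\le E\int\chi\,|c+1-2v^2|\,dt+2|\mathcal T|C\nu .$$

Fix $\nu$ so small that $2M|\mathcal T|C\nu\le\varrho$. By (4.6) and (5.2), player 1 earns at least $R-2\varrho$.

Against a step strategy of player 1, player 2 draws a fair sign $c$. If $c=-1$, it plays $v\equiv0$. If $c=1$, it uses Lemma 5.2. The expected penalty is at most $4M'\eta$.

The control $u$ is a fixed nonanticipating function of $(Y-\int_0^\cdot u\,dr,\ B+cF,\ \theta_1)$. By (b), the bet is therefore within $2\|\xi\|_{L^2}\sqrt\eta$ of its value when $v\equiv0$ for both signs. By Lemma 4.2(a), that value is at most $R_*$. Letting $\eta\to0$, we obtain a gap of at least $2\varrho=(R-R_*)/2$. $\square$

**6. Extension to Other Gaussian Processes.** The two basic mechanisms do not require self-similarity.

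THEOREM 6.1. *Replace $B^H$ in* (1.1) *by a continuous centered Gaussian process $Z$.*

(a) *Suppose that $Z=KW$ for a scalar Volterra kernel $K$, and that $Z$ and $W$ generate the same filtration. Suppose also that* (3.1) *holds on $L^2[0,T]$ with a compact Volterra integral operator $\Lambda$. Then the conclusion of Theorem 2.2*(i) *holds.*

(b) *Suppose that $d=T=1$ and that $\operatorname{Var}\int\varphi\,dZ=\int|\hat\varphi(\lambda)|^2\mathsf f(\lambda)\,d\lambda$ for step functions $\varphi$, where $\mathsf f\geq0$ is locally integrable and vanishes at infinity. Then the zero-sum game*

$$dX=\chi uv\,dt+dZ,\qquad J_1=E\int_0^1\chi uv\,dt,\qquad u,v\in\{\pm1\},$$

*has $V^-=-1$ and $V^+=1$, both in step and in admissible strategies.*

*Proof:* The hypotheses of (a) are the only properties of the noise used in Lemma 3.1 and Section 4.1. The hypothesis of (b) is the only one used in Lemma 4.3. Apply that lemma with $c=0$, taking $\pi(z)=z$ for player 1 and $\pi(z)=-z$ for player 2. $\square$

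Part (a) covers, for example, the Riemann–Liouville kernels $(t-r)^{H-1/2}$ with $H<\frac12$. The game in (b), unlike that of Theorem 2.2(ii), does not satisfy Isaacs' condition.

**7. Conclusion.** For drift-controlled games satisfying (A), with additive fractional noise and state observation, approximate Nash equilibria always exist exactly when $H\le\frac12$. Isaacs' condition guarantees a pure value exactly when $H=\frac12$. In the long-memory range that motivated [1], any general existence theorem in this setting needs more than Isaacs' condition. When $H>\frac56$ and controls are piecewise constant, even a drift that is linear in the controls is not enough.

Some questions remain open. The restriction $H>\frac56$ comes from (5.4), and we have not shown that it is sharp. Nor have we decided whether games with additive controls always have a value in the larger class of all admissible strategies when $H>\frac12$. Exact equilibria and controlled volatility are not treated here.

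**8. Appendix.** LEMMA 8.1. *The convergence* (5.7) *holds.*

*Proof:* We have

$$v^*_t=c_H\kappa^s\int_0^t(t/r)^s\vartheta(r)(t-r)^{s-1}\tilde w(\kappa r)\tanh S_r\,dr .$$

Extend $(t/r)^s\vartheta(r)$ by zero for $r\le0$. Fix $s<\gamma<\frac12$ and $l\geq1$, and split the integral at $r=t-l/\kappa$.

The largest oscillation of $S$ over an interval of length $l/\kappa$ is $O(\kappa^{s-\gamma}+\mu^2/\kappa)$ in probability, and so tends to zero. Hence, uniformly in $t$, the part near $t$ equals

$$\vartheta(t)\tanh S_t\cdot c_H\int_0^lr^{s-1}\tilde w(\kappa t-r)\,dr+o(1)=w(\kappa t)\vartheta(t)\tanh S_t+O(l^{s-1})+o(1).$$

For the remaining part put $U_t=\int_0^t\tilde w(\kappa r)\tanh S_r\,dr$. The generator of $S$ is $\mu^2\mathcal L$, where $\mathcal L=\frac12(\partial_x^2-\epsilon\tanh x\,\partial_x)$. Fix $m$ with $(\mu^2/\kappa)^m=O(1/\kappa)$. For each frequency $k\ne0$ of $\tilde w$ let

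$$G=\sum_{j<m}\frac{(-\mu^2\mathcal L)^j\tanh}{(ik\kappa)^{j+1}} .$$

Then $G$, $G'$ and $(ik\kappa+\mu^2\mathcal L)G-\tanh$ are all uniformly $O(1/\kappa)$. Itô's formula for $e^{ik\kappa t}G(S_t)$ shows that $U$ differs by $O(1/\kappa)$ from a stochastic integral whose integrand is $O(\mu/\kappa)$. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion give

$$|U_t-U_r|\le C\kappa^{-1}+\Xi_\kappa\,\kappa^{s-1}|t-r|^\gamma\quad\text{for all }r,t,$$

where the variables $\Xi_\kappa$ are bounded in probability.

The function $r\mapsto(t/r)^s\vartheta(r)(t-r)^{s-1}$ vanishes near $0$ and is $O((t-r)^{s-1})$. Its derivative is $O((t-r)^{s-2})$. Integrating by parts against $U_r-U_t$, and using $s+\gamma<1$, we bound the remaining part by

$$Cl^{s-1}+C\,\Xi_\kappa\,\kappa^{s-\gamma},$$

uniformly in $t$. Let $\kappa\to\infty$ and then $l\to\infty$. $\square$
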